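\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\hGam}{\widehat{\Gam}}
\newcommand{\hSig}{\widehat{\Sig}}
\newcommand{\het}{\widehat{\et}}
\newcommand{\hT}{\widehat{\mathbf{T}}_{\tau}}
\newcommand{\hW}{\widehat{\mathbf{W}}}
\newcommand{\hH}{\widehat{\mathbf{H}}}
\newcommand{\hB}{\widehat{\B}}
\newcommand{\hb}{\widehat{\mathbf{b}}}
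\newcommand{\hV}{\widehat{\V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf On the $\sqrt{n}$-Consistency of the Transformed Central Quantile Subspace Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} The transformed central quantile subspace describes a conditional quantile through a few linear combinations of monotonically transformed predictors. The main theorem of Christou (2019) asserts that an estimator of this subspace is $\sqrt{n}$-consistent. We show that the theorem is false as stated, so that it has no proof at full strength. In one model that satisfies all its hypotheses, the estimated direction becomes orthogonal to the true one. In a second model, with a two-dimensional subspace and homoscedastic normal errors, the estimator is again inconsistent. We then prove a corrected statement. It needs further assumptions and, in dimension greater than one, a change to one step of the algorithm. It gives consistency, and the $\sqrt{n}$ rate when the quantile subspace equals the central subspace. The proof uses neither a Bahadur representation nor undersmoothing.

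\section{Introduction}

Quantile regression (Koenker and Bassett 1978) studies the $\tau$th conditional quantile $Q_{\tau}(Y|\X)$ of a response $Y$ given a $p$-dimensional predictor $\X$, by means of the loss $\rho_{\tau}(u)=u\{\tau-I(u<0)\}$. Nonparametric fitting is difficult when $p$ is large, and it is natural to reduce the dimension of $\X$ first.

Li (1991) introduced sliced inverse regression (SIR), which seeks a reduction for the whole conditional distribution. Cook and Li (2002) treated the conditional mean, and Christou (2020) treated a conditional quantile. Wang et al.\ (2014) applied SIR to the normal scores of the predictors. Christou (2019) combined the last two ideas, and stated in Theorem 3.3 of that paper that the resulting estimator is $\sqrt{n}$-consistent. We refer throughout to the arXiv text of June 2019.

The argument given there has three gaps. Its Lemma B.1 applies uniform bounds of Guerre and Sabbah (2012), which concern compactly supported predictors, to Gaussian predictors. Its Lemma B.2 bounds the second moment of an uncentered sum without the cross terms. Its last step needs a sequence of iterated vectors to span the target subspace, which in general they do not. We show that the first and third gaps reflect actual failures of the estimator. We know of no earlier counterexample.

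For the corrected statement, we compare each local fit with the fit that would be computed from the true index. Such oracle comparisons are familiar in regression with generated covariates; see Mammen et al.\ (2012). Here the oracle fit is independent of the remaining Gaussian coordinates, so its bias never has to be computed.

Section \ref{sec2} recalls the estimator, Section \ref{sec3} gives the counterexamples and the corrected theorem, and Section \ref{sec4} concludes. The assumptions and proofs are in the appendices.

\section{The Transformed $\tau$th Central Quantile Subspace}\label{sec2}

Fix $\tau\in(0,1)$. Let $\Z=(g_{1}(X_{1}),\dots,g_{p}(X_{p}))^{\top}\sim N(\mathbf{0},\Sig)$, where the $g_{j}$ are increasing and $\Sig$ is a nonsingular correlation matrix. Write $\cS(\B)$ for the column space of $\B$. The \textit{transformed central subspace} is the smallest $\cS(\Gam)$ such that $Y\indep\Z\,|\,\Gam^{\top}\Z$. Take $\Gam$ to be a $p\times d$ basis matrix, and put $\V=\Gam^{\top}\Z$ and $q(\V)=Q_{\tau}(Y|\Z)$. The \textit{transformed $\tau$th central quantile subspace} $\cS_{\tau}$, of dimension $d_{\tau}$, is the smallest $\cS(\mathbf{T})$ such that
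\begin{equation}\label{model}
Y\indep q(\V)\,|\,\mathbf{T}^{\top}\Z .
\end{equation}

Under Assumption A3 of Appendix \ref{appA}, (\ref{model}) holds exactly when $q(\V)$ is a function of $\mathbf{T}^{\top}\Z$. Indeed, (\ref{model}) forces the strictly increasing distribution function of $Y$ given $\mathbf{T}^{\top}\Z$ to equal $\tau$ at $q(\V)$, and the converse is trivial. Also, $E(\Z|\B^{\top}\Z)=\Sig\B(\B^{\top}\Sig\B)^{-1}\B^{\top}\Z$ for $\B$ of full column rank. Hence
\begin{equation}\label{gauss}
E\{f(\B^{\top}\Z)\Z\}\in\cS(\Sig\B)
\end{equation}
whenever the expectation exists. This use of normality goes back to Brillinger (1983) and Li and Duan (1989). In particular, $\et_{0}=\Sig^{-1}E\{q(\V)\Z\}$ belongs to $\cS_{\tau}$.

Let $\{Y_{i},\X_{i}\}_{i=1}^{n}$ be independent copies of $(Y,\X)$. The vector $\bU_{i}$ of \textit{normal scores} has entries $\Phi^{-1}\{r_{ij}/(n+1)\}$, where $r_{ij}$ is the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. The $\bU_{i}$ sum to zero, and we set $\hSig=n^{-1}\sum_{i}\bU_{i}\bU_{i}^{\top}$. For a $p\times m$ matrix $\B$, let $\hQ_{i}(\B)$ be the intercept $a$ of any measurable minimizer of
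\[
\sum_{k=1}^{n}\rho_{\tau}\{Y_{k}-a-\mathbf{s}^{\top}\B^{\top}(\bU_{k}-\bU_{i})\}\,K\{\B^{\top}(\bU_{k}-\bU_{i})/h\}.
\]
The estimator of Christou (2019), for known $d$ and $d_{\tau}$, is the following.

\noindent\hrulefill

\noindent\textbf{Algorithm 1:}
\begin{enumerate}
\item Apply SIR, with a fixed number of slices, to $\{Y_{i},\bU_{i}\}_{i=1}^{n}$. This gives a $p\times d$ matrix $\hGam$ with $\hGam^{\top}\hSig\hGam=\mathbf{I}$. Write $\hQ_{i}=\hQ_{i}(\hGam)$.
\item Compute the least squares slope $\het_{0}=\hSig^{-1}n^{-1}\sum_{i}\hQ_{i}\bU_{i}$. If $d_{\tau}=1$, return $\hT=\het_{0}$.
\item For $j=1,\dots,p-1$, compute $\het_{j}=n^{-1}\sum_{i}\hQ_{i}(\het_{j-1})\bU_{i}$.
\item With $\hW=(\het_{0},\dots,\het_{p-1})$, return the matrix $\hT$ of the $d_{\tau}$ leading eigenvectors of $\hW\hW^{\top}$.
\end{enumerate}
\noindent\hrulefill

Let $\dist(\hT,\cS_{\tau})\in[0,1]$ be the operator norm of the difference between the orthogonal projections on $\cS(\hT)$ and $\cS_{\tau}$. Theorem 3.3 of Christou (2019) asserts that, under Assumptions A1--A5, the columns of $\hT$ estimate the directions of $\cS_{\tau}$ at the $\sqrt{n}$ rate. This would imply
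\begin{equation}\label{claim}
\dist(\hT,\cS_{\tau})=O_{p}(n^{-1/2}).
\end{equation}

\section{Consistency of the Estimator}\label{sec3}

\subsection{Two Counterexamples}

In both examples $\X=\Z$, and $\varepsilon$ is a normal variable independent of $\Z$, with variance one and $\tau$th quantile zero. The coordinate vectors are denoted by $\e_{j}$.

The first example rests on two facts. A local fit reproduces an isolated observation, and A1--A5 do not limit how large such an observation can be.

\begin{thm}\label{thm1}
Let $\Z\sim N(\mathbf{0},\mathbf{I}_{2})$ and
\[
Y=Z_{1}+\sigma(Z_{2})\varepsilon,\qquad \sigma(z)=\exp(e^{z}).
\]
Let $K$ and $h$ satisfy A4, with $K(t)\le Ce^{-|t|}$ and $h=O(n^{-\alpha})$ for some $\alpha>0$. Then A1--A5 hold and $\cS_{\tau}=\cS(\e_{1})$, but Algorithm 1 gives $\dist(\hT,\cS_{\tau})\to1$ in probability. The same is true if the scores are first standardized.
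\end{thm}

\noindent\textbf{Proof:} See Appendix \ref{pf1}.

\medskip
This disproves (\ref{claim}), in particular for the Gaussian kernel with $h\asymp n^{-1/5}$. Note that SIR recovers $\cS(\Gam)=\mathbb{R}^{2}$ exactly in this model, and that $\et_{0}=\e_{1}\ne\mathbf{0}$.

When $d_{\tau}>1$, there is a second obstruction, which does not involve the tails.

\begin{prop}\label{prop}
Suppose that the population iterates $\et_{j}=E\{Q_{\tau}(Y|\et_{j-1}^{\top}\Z)\Z\}$ exist. Then $\et_{j}$ is a scalar multiple of $\Sig^{j}\et_{0}$. In particular, for standardized predictors the matrix $(\et_{0},\dots,\et_{p-1})$ has rank at most one.
\end{prop}

\noindent\textbf{Proof:} If $\et_{j-1}=\mathbf{0}$, then $\et_{j}=\mathbf{0}$. Otherwise apply (\ref{gauss}) with $\B=\et_{j-1}$. \hfill$\square$

\medskip
Thus any new direction in Step 3 is dictated by $\Sig$. The next result confirms this for the estimator itself.

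\begin{thm}\label{thm2}
Let $p=3$, let $Z_{2}$ be independent of $(Z_{1},Z_{3})$, let $\mathrm{Corr}(Z_{1},Z_{3})=1-a^{2}$, and let
\[
Y=Z_{1}+a^{3}(\cos Z_{2}+\varepsilon).
\]
Let the kernels and the bandwidth satisfy A4 and A6. Then A1--A7 hold and $\cS_{\tau}=\cS(\Gam)=\cS(\e_{1},\e_{2})$. For every sufficiently small fixed $a>0$, Algorithm 1 gives
\[
\Pr\{\dist(\hT,\cS_{\tau})\ge1/2\}\to1 .
\]
The same is true if $\hGam$ is replaced by $\Gam$.
\end{thm}

\noindent\textbf{Proof:} See Appendix \ref{pf2}.

\subsection{A Corrected Theorem}

We replace Step 3 by a version of the iterative Hessian transformation of Cook and Li (2002). By (\ref{gauss}), the matrix $\mathbf{H}=\Sig^{-1}E\{q(\V)\Z\Z^{\top}\}$ maps $\cS_{\tau}$ into itself, so that $\mathbf{H}^{j}\et_{0}\in\cS_{\tau}$ for every $j$.

\noindent\hrulefill

\noindent\textbf{Algorithm 2:} Follow Algorithm 1, but in Step 3 take $\het_{j}=\hH\het_{j-1}$, where
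\[
\hH=\hSig^{-1}n^{-1}\sum_{i=1}^{n}\hQ_{i}\bU_{i}\bU_{i}^{\top}.
\]
\noindent\hrulefill

For $d_{\tau}=1$ the two algorithms coincide, and the next theorem then concerns the original estimator.

\begin{thm}\label{thm3}
Under Assumptions A1--A9, Algorithm 2 gives $\dist(\hT,\cS_{\tau})\to0$ in probability. If in addition $\cS_{\tau}=\cS(\Gam)$, then $\dist(\hT,\cS_{\tau})=O_{p}(n^{-1/2})$.
\end{thm}

\noindent\textbf{Proof:} See Appendix \ref{pf3}.

\begin{rmk}
The equality $\cS_{\tau}=\cS(\Gam)$ holds when $d=d_{\tau}=1$, and in every model with an additive error independent of $\Z$. In that case $\hGam$ already has the $\sqrt{n}$ rate by A8, and the theorem says that the later steps preserve it. For $d\le2$, Assumption A6 allows $h\asymp n^{-1/5}$.
\end{rmk}

\section{Discussion}\label{sec4}

The hypotheses of Christou (2019) do not imply consistency at any rate. Theorem \ref{thm1} shows that some control of the tails is needed, and Theorem \ref{thm2} shows that such control does not rescue the iteration. Theorem \ref{thm3} is weaker than the original assertion, and we do not claim that A6--A9 are minimal. We have not determined the rate when $\cS_{\tau}$ is a proper subspace of $\cS(\Gam)$. For the standardized form of Algorithm 1 in light-tailed models with $d_{\tau}>1$, we have proved only the population statement of Proposition \ref{prop}.

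\appendix

\section{Notation and Assumptions}\label{appA}

\noindent\underline{\textbf{Notation}}

\medskip
We write $L=\log n$, and $|\cdot|$ for the Euclidean norm. For a sequence $a_{1},\dots,a_{n}$, put $\|a\|_{r}=(n^{-1}\sum_{i}|a_{i}|^{r})^{1/r}$. For $t\in\mathbb{R}^{m}$, put $x(t)=(1,t^{\top})^{\top}$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. ``With high probability'' means with probability tending to one.

\medskip
\noindent\underline{\textbf{Assumptions}}

\medskip
The first five are those of Christou (2019), in our notation.
\begin{enumerate}
\item[A1] The variables $|\Z|^{2}$, $q(\V)^{2}$ and $q(\V)^{2}|\Z|^{2}$ are integrable.
\item[A2] The density $f_{\V}$ of $\V$ is positive and continuously differentiable.
\item[A3] Given $\V=v$, the response has a positive density $f(y|v)$ that is Lipschitz in $(y,v)$. Its distribution function has a continuous derivative in $v$.
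\item[A4] Each kernel $K$ on $\mathbb{R}^{m}$ is nonnegative and Lipschitz, has integral one, and is bounded away from zero on the unit ball. Moreover, $h\to0$ and $nh^{m}/\log n\to\infty$.
\item[A5] For some $s\in(0,2]$, either $s\le1$ and $q$ is $s$-H\"older, or $s>1$ and $\nabla q$ is $(s-1)$-H\"older.
\end{enumerate}
The remaining four are additional.
\begin{enumerate}
\item[A6] The kernels vanish for $|t|>R$, where $R\ge1$. The bandwidth is deterministic and $h\asymp n^{-\alpha}$, with $0<\alpha<\min\{1/4,1/(2d)\}$.
\item[A7] All moments of $Y$ are finite, $\inf_{v}f\{q(v)|v\}>0$, and $s\ge1$ in A5.
\item[A8] $\hGam-\Gam=O_{p}(n^{-1/2})$.
\item[A9] The vectors $\et_{0},\mathbf{H}\et_{0},\dots,\mathbf{H}^{p-1}\et_{0}$ span $\cS_{\tau}$.
\end{enumerate}

Assumption A8 corresponds to a hypothesis of Lemma B.1 in Christou (2019). With signs suitably fixed, it holds for SIR with fixed slices when the population SIR matrix has $d$ distinct positive eigenvalues. Indeed, $\hSig$ and the slice means are $\sqrt{n}$-consistent by Lemma \ref{scores} and the central limit theorem, and simple eigenvectors depend smoothly on the matrix.

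For $d_{\tau}=1$, Assumption A9 says that $\et_{0}\ne\mathbf{0}$. An example with $d_{\tau}=2$ is $\Sig=\mathbf{I}$ and $q=Z_{1}+\sin Z_{1}\sin Z_{2}$, where $\et_{0}=\e_{1}$ and $\mathbf{H}\et_{0}=e^{-1}\e_{2}$.

\section{Proof of Main Results}

\subsection{Some Lemmas}

Theorem \ref{thm1} needs only Lemmas \ref{det}(a) and \ref{scores}. Lemma \ref{linear} is used only for Theorem \ref{thm2}, and Lemma \ref{oracle} only for Theorem \ref{thm3}.

The first lemma is deterministic. Part (b) uses an Auerbach basis, a device that we borrow from work on sampling for $\ell_{1}$ regression; see Dasgupta et al.\ (2009).

\begin{lemma}\label{det}
Let $K$ satisfy A4, let $v_{1},\dots,v_{n}\in\mathbb{R}^{m}$, and put $K_{ik}=K\{(v_{k}-v_{i})/h\}$. Let the affine function $\ell_{i}$ minimize $\sum_{k}K_{ik}\rho_{\tau}\{Y_{k}-\ell_{i}(v_{k})\}$, and let $\ell$ be any affine function. The following hold with constants that depend only on $K$, $m$ and $\tau$.
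\begin{enumerate}
\item[(a)] $\sum_{k}K_{ik}|\ell_{i}(v_{k})-\ell(v_{k})|\le C\sum_{k}K_{ik}|Y_{k}-\ell(v_{k})|$.
\item[(b)] Suppose that $K(t)=0$ for $|t|>R$ and that $\{v_{i}:i\in I\}$ has diameter at most $h$. Let $I^{+}$ index the points within distance $Rh$ of this set. Then
\[
\sum_{i\in I}|\ell_{i}(v_{i})-\ell(v_{i})|\le C\sum_{k\in I^{+}}|Y_{k}-\ell(v_{k})|.
\]
\item[(c)] If every ball of radius $1/4$ inside the unit ball contains at least $N$ of some points $t_{k}$, then $\sum_{k}K(t_{k})|\theta^{\top}x(t_{k})|^{r}\ge cN|\theta|^{r}$ for all $\theta$ and $r=1,2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} (a) Since $\min(\tau,1-\tau)|u|\le\rho_{\tau}(u)\le|u|$, minimality gives $\sum_{k}K_{ik}|Y_{k}-\ell_{i}(v_{k})|\le C\sum_{k}K_{ik}|Y_{k}-\ell(v_{k})|$. Now use the triangle inequality.

(b) The restrictions of affine functions to the points indexed by $I$ form a space of dimension at most $m+1$. Give it the norm $\sum_{k\in I}|f(v_{k})|$, and choose a basis $(f_{j})$ of unit vectors whose determinant has the largest absolute value. By Cramer's rule, the coefficients of any element are bounded by its norm. By (a), the norm of $\ell_{i}-\ell$ is at most $\Lambda=C\sum_{k\in I^{+}}|Y_{k}-\ell(v_{k})|$ for each $i\in I$. Hence $|\ell_{i}(v_{i})-\ell(v_{i})|\le\Lambda\sum_{j}|f_{j}(v_{i})|$, and the sum over $I$ is at most $(m+1)\Lambda$.

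(c) Let $\theta$ have intercept $\theta_{0}$ and slope $\theta_{1}$. Some $t$ with $|t|\le1/2$ satisfies $|\theta^{\top}x(t)|=|\theta_{0}|+|\theta_{1}|/2$. Within distance $1/4$ of this point, $|\theta^{\top}x(\cdot)|\ge|\theta|/4$. \hfill$\square$

\medskip
We apply (b) to the cells of a grid of cubes of diameter $h$. Each index then belongs to a bounded number of the sets $I^{+}$.

The next lemma is a crude form of known Wasserstein bounds for Gaussian samples (Bobkov and Ledoux 2019). We include a direct proof.

\begin{lemma}\label{scores}
We have $\max_{i}|\bU_{i}|\le C\sqrt{L}$ and $\|\bU\|_{r}=O(1)$ for every $r\ge1$. Moreover,
\[
\|\bU-\Z\|_{3/2}=O_{p}(n^{-1/2}),\qquad\sum_{i}|\bU_{i}-\Z_{i}|^{2}=O_{p}(L),\qquad\hSig-\Sig=O_{p}(n^{-1/2}).
\]
\end{lemma}

\noindent\textbf{Proof:} The first two bounds follow from the normal tail bound and a comparison with $\int_{0}^{1}|\Phi^{-1}|^{r}$. Fix a coordinate. Its $k$th order statistic is $\Phi^{-1}(T)$, where $T\sim\mathrm{Beta}(k,n+1-k)$, and the corresponding score is $\Phi^{-1}(t)$, where $t=ET=k/(n+1)$. Since $(\Phi^{-1})'(u)\le C/u+C/(1-u)$,
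\[
|\Phi^{-1}(T)-\Phi^{-1}(t)|\le C\left|\log\frac{T}{t}\right|+C\left|\log\frac{1-T}{1-t}\right|.
\]
Now $(\log u)^{2}\le u+u^{-1}-2$ and, for $k\ge2$, $E(1/T)=n/(k-1)$. Hence $E\log^{2}(T/t)\le1/(k-1)$, and the other term is symmetric. The mean squared error of the $k$th score is therefore at most $C/\min(k,n+1-k)$ for $1<k<n$. For $k=1,n$ it is $O(L)$, by the normal tail bound. Summing these bounds gives $O(L)$, and summing their $3/4$ powers gives $O(n^{1/4})$. This proves both statements about $\bU-\Z$. Finally, H\"older's inequality with exponents $3/2$ and $3$ gives $\hSig=n^{-1}\sum_{i}\Z_{i}\Z_{i}^{\top}+O_{p}(n^{-1/2})$. \hfill$\square$

\begin{lemma}\label{linear}
Assume A4 and A6. Let $\hB$ be a random $p\times m$ matrix, $m\le2$, whose singular values lie with high probability in a fixed compact subset of $(0,\infty)$. Let $\hb\in\cS(\hB)$. Then, with high probability,
\[
\Big|n^{-1}\sum_{i}\hQ_{i}(\hB)\bU_{i}-\hSig\hb\Big|\le C\|Y-\hb^{\top}\bU\|_{2},
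\]
where $C$ depends only on $K$, $p$ and $\tau$.
\end{lemma}

\noindent\textbf{Proof:} Put $v_{k}=\hB^{\top}\bU_{k}$, $y_{k}=Y_{k}-\hb^{\top}\bU_{k}$ and $a_{i}=\hQ_{i}(\hB)-\hb^{\top}\bU_{i}$. Note that $\hb^{\top}\bU_{k}=\ell(v_{k})$ for a linear function $\ell$. We must bound $n^{-1}\sum_{i}a_{i}\bU_{i}$.

The sets $\{z:|\B^{\top}z-v|\le r\}$ are defined by quadratic inequalities, so they form a Vapnik--Chervonenkis class. The number of $\Z_{k}$ in such a set therefore differs from its mean by $O_{p}(\sqrt{n})$, uniformly over the class (Dudley 1978). By Lemma \ref{scores}, only $O_{p}(L^{3}/h^{2})=o_{p}(\sqrt{n})$ indices satisfy $|v_{k}-\hB^{\top}\Z_{k}|>h/L$. Let $\varphi$ be the $N(\mathbf{0},\hB^{\top}\Sig\hB)$ density. For $|v|\le2L^{1/4}$ we have $nh^{m}\varphi(v)\ge n^{1-2\alpha-o(1)}$, which dominates $\sqrt{n}$. Thus, uniformly in such $v$, a ball with center $v$ and radius between $h/4$ and $Rh$ contains $\{1+o_{p}(1)\}n\varphi(v)$ points $v_{k}$ per unit volume.

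If $|v_{i}|\le L^{1/4}$, Lemma \ref{det}(a),(c) now bounds $|a_{i}|$ by $C$ times the average of $|y_{k}|$ over the window $|v_{k}-v_{i}|\le Rh$. The windows of such $i$ and $k$ have asymptotically equal counts. By Jensen's inequality and an exchange of sums, the sum of $a_{i}^{2}$ over these $i$ is at most $C\sum_{k}y_{k}^{2}$. Since $\|\bU\|_{2}^{2}\to p$, these indices contribute at most $C\|y\|_{2}$.

The fraction of indices with $|v_{k}|>L^{1/4}-1$ is $O(L^{-2})$, because $\|\bU\|_{8}=O(1)$. By Lemma \ref{det}(b) and the Cauchy--Schwarz inequality, the remaining $i$ contribute at most $\max_{i}|\bU_{i}|\,O(L^{-1})\|y\|_{2}=o(1)\|y\|_{2}$. \hfill$\square$

\begin{lemma}\label{oracle}
Under A1--A8, there are $Q_{1}^{*},\dots,Q_{n}^{*}$, which are functions of $\{Y_{k},\V_{k}\}_{k=1}^{n}$ alone, such that $|Q_{i}^{*}-q(\V_{i})|\le1$, $\|Q^{*}-q(\V)\|_{2}=o_{p}(1)$, and
\begin{equation}\label{close}
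\sum_{i=1}^{n}|\hQ_{i}-Q_{i}^{*}|(1+|\bU_{i}|)^{2}=O_{p}(\sqrt{n}).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Let $\widetilde{Q}_{i}$ be the oracle fit, computed from the $\V_{k}$ in place of $\hV_{k}=\hGam^{\top}\bU_{k}$. Put $Q_{i}^{*}=\widetilde{Q}_{i}$ if $|\widetilde{Q}_{i}-q(\V_{i})|\le1$, and $Q_{i}^{*}=q(\V_{i})$ otherwise.

\medskip
\noindent\textit{Step 1: most indices are good.} By A8 it suffices to work, for each fixed $M$, on the event that $\hGam$ lies in $\mathcal{G}=\{\bG:|\bG-\Gam|\le Mn^{-1/2}\}$. Put $\delta_{k}=\sup_{\bG\in\mathcal{G}}|\bG^{\top}\bU_{k}-\V_{k}|$, and call $k$ \textit{displaced} if $\delta_{k}>h/L$. The $\delta_{k}$ depend only on $\Z_{1},\dots,\Z_{n}$. By Lemma \ref{scores}, $\|\delta\|_{3/2}=O_{p}(n^{-1/2})$ and $\sum_{k}\delta_{k}^{2}=O_{p}(L)$.

Choose $\beta$ with $1/2<\beta<1-d\alpha$, and put
\[
\mathcal{B}=\{i:f_{\V}(\V_{i})\ge n^{-\beta}\},\qquad N_{i}=nh^{d}f_{\V}(\V_{i}),\qquad R'=2R+3 .
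\]
For $i\in\mathcal{B}$ we have $|\V_{i}|\le C\sqrt{L}$ and $N_{i}\ge cn^{1-\beta-d\alpha}$, and $f_{\V}$ varies by a bounded factor within distance $3R'h$ of $\V_{i}$. Apply the Chernoff bound to the polynomially many grid cubes of diameter $h/8$ within distance $2R'h$ of $\{f_{\V}\ge n^{-\beta}\}$. With high probability, the following then holds for all $i\in\mathcal{B}$.
\begin{enumerate}
\item[(D)] The ball with center $\V_{i}$ and radius $2R'h$ contains at most $CN_{i}$ of the $\V_{k}$, and every ball of radius $h/8$ inside it contains at least $cN_{i}$.
\end{enumerate}
In particular,
\begin{equation}\label{count}
\sum_{i\in\mathcal{B}:\,|\V_{i}-v|\le R'h}N_{i}^{-1}\le C\qquad\text{for every }v\in\mathbb{R}^{d}.
\end{equation}

Let $A_{i}$ be the set of $k$ for which $\V_{k}$ or $\hV_{k}$ is within distance $R'h$ of $\V_{i}$, and define
\[
u_{i}=\frac{L}{N_{i}}+\frac{L^{2}}{h^{2}}\Big(\delta_{i}^{2}+\frac{1}{N_{i}}\sum_{k\in A_{i}}\delta_{k}^{2}\Big).
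\]
Call $i$ \textit{good} if $i\in\mathcal{B}$ and $u_{i}\le1/L$, and \textit{bad} otherwise. A good $i$ is not displaced, and $A_{i}$ then contains at most $N_{i}u_{i}\le N_{i}/L$ displaced indices. By (\ref{count}), $\sum_{i\in\mathcal{B}}u_{i}=O_{p}(L^{1+d/2}h^{-d}+L^{3}h^{-2})$. By the normal tail bound, $O_{p}(n^{1-\beta}L^{d/2})$ indices lie outside $\mathcal{B}$. Hence A6 gives, for some $\kappa>0$,
\begin{equation}\label{few}
\sum_{i\in\mathcal{B}}u_{i}+\#\{\text{bad indices}\}=O_{p}(n^{1/2-\kappa}).
\end{equation}

\noindent\textit{Step 2: at a good index the two fits are close.} Fix $i\in\mathcal{B}$ that is not displaced, and write $N=N_{i}$ and $\Delta=h(1+|\V_{i}|)=o(1)$. Let $J$ be the set of $k$ that are not displaced and satisfy $|\V_{k}-\V_{i}|\le R'h$. For $k\in J$ and $\bG\in\mathcal{G}$, the points $t_{k}=(\V_{k}-\V_{i})/h$ and $t_{k}(\bG)=\bG^{\top}(\bU_{k}-\bU_{i})/h$ differ by at most $\epsilon_{k}=(\delta_{k}+\delta_{i})/h\le2/L$. Define
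\begin{gather*}
\xi_{k}(t,\theta)=K(t)x(t)\big[I\{Y_{k}<q(\V_{i})+\theta^{\top}x(t)\}-\tau\big],\\
S(\theta)=\sum_{k\in J}\xi_{k}(t_{k},\theta),\qquad S_{\bG}(\theta)=\sum_{k\in J}\xi_{k}\{t_{k}(\bG),\theta\}.
\end{gather*}
A bar will denote expectation given $\Z_{1},\dots,\Z_{n}$, with $\bG$ and $\theta$ held fixed.

The function $K(t)x(t)$ is bounded and Lipschitz, and $f(y|v)$ is bounded because it is a Lipschitz density. By A5 and A7, $|q(\V_{k})-q(\V_{i})|\le C\Delta$ for $k\in J$. By A3 and A7, there is $c_{0}>0$ such that, for $|\theta|\le c_{0}$, the thresholds in these sums lie in an interval around $q(\V_{k})$ on which $f(\cdot|\V_{k})\ge c$. Therefore, for good $i$ and $|\theta|,|\theta'|\le c_{0}$,
\begin{equation}\label{mean}
\begin{gathered}
(\theta-\theta')^{\top}\{\bar{S}(\theta)-\bar{S}(\theta')\}\ge cN|\theta-\theta'|^{2},\qquad|\bar{S}(0)|\le CN\Delta,\\
|\bar{S}_{\bG}(\theta)-\bar{S}(\theta)|\le C(\Delta+|\theta|)\sum_{k\in J}\epsilon_{k}.
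\end{gathered}
\end{equation}
The first bound uses (D) and Lemma \ref{det}(c). The other two use the fact that the bracket in $\xi_{k}$ has conditional mean $O(\Delta+|\theta|)$.

Put $\nu=\sum_{k\in J}(\epsilon_{k}^{2}+|\theta|\epsilon_{k}+|\theta-\theta'|)$. With high probability, simultaneously for all $i\in\mathcal{B}$ that are not displaced, all $\bG\in\mathcal{G}$ and all $|\theta|,|\theta'|\le c_{0}$,
\begin{equation}\label{dev}
|(S-\bar{S})(\theta)|\le C\sqrt{NL},\qquad|(S_{\bG}-\bar{S}_{\bG})(\theta)-(S-\bar{S})(\theta')|\le C(\sqrt{\nu L}+L).
\end{equation}
Indeed, the summands are bounded and conditionally independent, with total variances at most $CN$ and $C\nu$. Bernstein's inequality and a union bound give (\ref{dev}) on a net of mesh $n^{-3}$ for $(\bG,\theta,\theta')$. They also show that, at each point of the net, at most $CL$ responses are within $n^{-2}$ of their thresholds. Rounding to the net moves weights and thresholds by at most $n^{-2}$, and so changes the sums by at most $CL$.

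Now let $i$ be good, and write the two local objectives as convex functions of $\theta$, with fitted values $q(\V_{i})+\theta^{\top}x(t)$. The sums defining $S$ and $S_{\hGam}$, extended to all $k\le n$, are subgradients of these objectives. Each extra nonzero term comes from a displaced index in $A_{i}$, so the extra terms total at most $CNu_{i}$. We localize by convexity, in the spirit of Pollard (1991): if a subgradient points strictly outward at every point of a sphere, then all minimizers lie in the enclosed ball.

For a sphere centered at $0$, (\ref{mean}) and (\ref{dev}) show that the oracle minimizer satisfies
\begin{equation}\label{loc}
|\widetilde{\theta}|\le C(\Delta+\sqrt{L/N}+u_{i})=o(1),
\end{equation}
uniformly in good $i$. Thus $Q_{i}^{*}=\widetilde{Q}_{i}$ for good $i$, and (\ref{few}) gives $\|Q^{*}-q(\V)\|_{2}=o_{p}(1)$. Almost surely no $d+2$ of the points $(\V_{k},Y_{k})$ lie on a hyperplane, so at most $d+1$ residuals vanish at $\widetilde{\theta}$. Since zero is a subgradient there, $|S(\widetilde{\theta})|\le CNu_{i}$.

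Next take the sphere $|\theta-\widetilde{\theta}|=r\le c_{0}/2$, with $\theta'=\widetilde{\theta}$, and put
\[
r_{i}=u_{i}+(1+|\V_{i}|)\delta_{i}',\qquad\delta_{i}'=N^{-1}\sum_{k\in J}(\delta_{k}+\delta_{i}).
\]
We have $L+\sum_{J}\epsilon_{k}^{2}\le CNu_{i}$, and hence $\sqrt{L/N}\sum_{J}\epsilon_{k}\le CNu_{i}$ by the Cauchy--Schwarz inequality. Together with (\ref{loc}), this gives
\[
(\Delta+|\theta|)\sum_{k\in J}\epsilon_{k}\le CN(r_{i}+r/L),\qquad\nu\le CN(r_{i}+r).
\]
By (\ref{mean}), (\ref{dev}) and the bound on $S(\widetilde{\theta})$, the subgradient at $\theta$ of the objective based on the $\hV_{k}$ differs from $\bar{S}(\theta)-\bar{S}(\widetilde{\theta})$ by at most $CN(r_{i}+\sqrt{r_{i}r}+r/L)$. This is less than $cNr$ when $r$ is a large constant multiple of $r_{i}$, which is allowed because $r_{i}\to0$ uniformly. The subgradient then points outward by (\ref{mean}), and so
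\[
|\hQ_{i}-Q_{i}^{*}|\le Cr_{i}\qquad\text{for all good }i.
\]
Set $\delta_{i}'=0$ for bad $i$. Jensen's inequality and (\ref{count}) give $\|\delta'\|_{3/2}\le C\|\delta\|_{3/2}=O_{p}(n^{-1/2})$. By H\"older's inequality, Lemma \ref{scores} and (\ref{few}), the good indices contribute $O_{p}(\sqrt{n})$ to (\ref{close}).

\medskip
\noindent\textit{Step 3: the bad indices are negligible.} Put $Y_{\max}=\max_{k}|Y_{k}|$. Group the indices into sets $I$ according to the grid cube of diameter $h$ that contains $\hV_{i}$, and apply Lemma \ref{det} to the $\hV_{k}$ with $\ell=0$. If $I^{+}$ contains only bad indices, part (b) gives $\sum_{i\in I}|\hQ_{i}|\le CY_{\max}\,\#I^{+}$.

Otherwise, $I^{+}$ contains a good $j$. For $i\in I$, the ball of radius $Rh$ around $\hV_{i}$ lies within distance $(2R+2)h$ of $\V_{j}$. Recall (D), and that $A_{j}$ has at most $N_{j}/L$ displaced indices. It follows that this ball contains at most $CN_{j}$ of the $\hV_{k}$, and that each ball of radius $h/4$ inside it contains at least $cN_{j}$. Parts (a) and (c) then give $|\hQ_{i}|\le CY_{\max}$.

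Combining the two cases, the sum of $|\hQ_{i}|$ over the bad indices is at most $CY_{\max}$ times their number. By A7, $Y_{\max}=O_{p}(n^{\kappa/2})$. By A5, $|q(v)|\le C(1+|v|^{2})$, so $\max_{i}|Q_{i}^{*}|=O_{p}(L)$. Thus, by (\ref{few}), the bad indices contribute $O_{p}(Ln^{1/2-\kappa/2})$ to (\ref{close}). \hfill$\square$

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

The conditional law of $Y$ determines both coordinates of $\Z$, so $d=2$ and we may take $\Gam=\mathbf{I}$. Since $q(\Z)=Z_{1}$, we have $\cS_{\tau}=\cS(\e_{1})$, and A1, A2 and A5 hold. Let $\psi$ be the density of $\varepsilon$ and $w=(y-z_{1})/\sigma(z_{2})$. Then $f(y|z)=\psi(w)/\sigma(z_{2})$ is positive, with partial derivatives
\[
\pm\psi'(w)/\sigma^{2}\qquad\text{and}\qquad-(\sigma'/\sigma^{2})\{\psi(w)+w\psi'(w)\}.
\]
These are bounded, because $\sigma\ge1$ and $\sigma'(z)/\sigma^{2}(z)=e^{z}\exp(-e^{z})\le1$. The conditional distribution function is smooth, so A3 holds.

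Let $z'>z''$ be the two largest values of $Z_{k2}$, and let $*$ be the index that attains $z'$. We shall use the bound $\Phi'(z)/\{1-\Phi(z)\}\le z+1$, valid for $z\ge1$.

First, $Y_{*}$ dominates the other responses. With high probability $\sqrt{L}\le z''\le2\sqrt{L}$. Given such a $z''$, the density of $z'$ is at most $z''+1$, so $z'-z''\ge1/L$ with high probability. Then $\sigma(z')/\sigma(z'')\ge\exp(e^{\sqrt{L}}/L)$, which eventually exceeds every power of $n$. With high probability we also have $|\varepsilon_{*}|\ge1/n$, and $|Z_{k1}|,|\varepsilon_{k}|\le n$ for all $k$. Hence
\begin{equation}\label{dom}
\max_{k\ne*}|Y_{k}|\le n^{-4}|Y_{*}|.
\end{equation}

Second, this observation is isolated. Between the two largest normal scores, $\log(1-\Phi)$ falls by $\log2$, so these scores differ by at least $1/L$ for large $n$. The square matrix $\hGam$ satisfies $\hGam^{\top}\hSig\hGam=\mathbf{I}$, so $|\hGam^{\top}(\bU_{k}-\bU_{*})|/h\ge cn^{\alpha}/L$ for $k\ne*$. Therefore the kernel weights satisfy
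\begin{equation}\label{iso}
K_{*k}\le n^{-4}\quad\text{and}\quad K_{k*}\le n^{-4}\qquad(k\ne*).
\end{equation}

Apply Lemma \ref{det}(a) with the constant function $\ell=Y_{i}$, and keep only the term $k=i$ on the left. By (\ref{dom}) and (\ref{iso}), for every $i$,
\[
|\hQ_{i}-Y_{i}|\le C\sum_{k\ne i}K_{ik}|Y_{k}-Y_{i}|\le Cn^{-3}|Y_{*}|.
\]
Consequently,
\[
\het_{0}=n^{-1}Y_{*}\hSig^{-1}\{\bU_{*}+o_{p}(1)\}.
\]
The second coordinate of $\bU_{*}$ is $\Phi^{-1}\{n/(n+1)\}$, which tends to infinity. The first is $O_{p}(1)$, because the rank of $Z_{*1}$ is uniform. Since $\hSig\to\mathbf{I}$ in probability, the line spanned by $\het_{0}$ converges in probability to $\cS(\e_{2})$, which is orthogonal to $\cS_{\tau}$. Standardization only multiplies the scores by $\hSig^{-1/2}\to\mathbf{I}$, and the same argument applies. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

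The function $q=z_{1}+a^{3}\cos z_{2}$ has bounded derivatives, and its gradients span $\cS(\e_{1},\e_{2})$. The error is additive and normal. This identifies the two subspaces and verifies the assumptions.

The variable $Z_{3}-(1-a^{2})Z_{1}$ is independent of $Y$, and $(Y,Z_{2})$ has the same law as $(Y,-Z_{2})$. Hence every population slice mean is a multiple of $\Sig\e_{1}$. The multiple is nonzero for the lowest slice, because $\Pr(Y\le y|Z_{1})$ is strictly decreasing in $Z_{1}$. By Lemma \ref{scores} and the law of large numbers, the leading SIR direction converges to that of $\e_{1}$. Thus $\cS(\hGam)$ contains a vector $\hb$ that tends to $\e_{1}$ in probability. This is also true when $\hGam=\Gam$.

Below, $O(a)$ denotes a quantity bounded by $Ca$ with high probability, where $C$ does not depend on $a$. Put $\mathbf{w}=\e_{1}+\e_{3}$. The eigenvalues of $\Sig$ are $a^{2}$, $1$ and $2-a^{2}$. We apply Lemma \ref{linear} three times, using Lemma \ref{scores} to replace $\bU$ by $\Z$ in its bound.
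\begin{enumerate}
\item Take $\hB=\hGam$ and the vector $\hb$ above. Then $\|Y-\hb^{\top}\bU\|_{2}\le Ca^{3}$ with high probability. Multiplication by $\hSig^{-1}$ gives $\het_{0}=\e_{1}+O(a)$.
\item Take $\hB=\hb=\het_{0}$. Then $\|Y-\hb^{\top}\bU\|_{2}=O(a)$, so $\het_{1}=\Sig\e_{1}+O(a)=\mathbf{w}+O(a)$.
\item Take $\hB=\het_{1}$ and $\hb=\het_{1}/2$. The variable $Z_{1}-\mathbf{w}^{\top}\Z/2$ has variance $a^{2}/2$, so again $\|Y-\hb^{\top}\bU\|_{2}=O(a)$. Hence $\het_{2}=\Sig\mathbf{w}/2+O(a)=\mathbf{w}+O(a)$.
\end{enumerate}
Therefore $\hW=(\e_{1},\mathbf{w},\mathbf{w})+O(a)$. The fixed matrix on the right has rank two and column space $\cS(\e_{1},\e_{3})$, which is at distance one from $\cS_{\tau}$. The span of the two leading left singular vectors is continuous at a matrix of rank two, and the result follows for small $a$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}

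Since $|Q_{i}^{*}|\le C(1+|\V_{i}|^{2})$, Lemmas \ref{scores} and \ref{oracle} and H\"older's inequality give
\[
\het_{0}=\frac{1}{n}\sum_{i}Q_{i}^{*}\Sig^{-1}\Z_{i}+O_{p}(n^{-1/2}),\qquad\hH=\frac{1}{n}\sum_{i}Q_{i}^{*}\Sig^{-1}\Z_{i}\Z_{i}^{\top}+O_{p}(n^{-1/2}).
\]
As $\|Q^{*}-q(\V)\|_{2}=o_{p}(1)$, the law of large numbers yields $\het_{0}\to\et_{0}$ and $\hH\to\mathbf{H}$ in probability. Thus $\hW$ converges to $(\et_{0},\mathbf{H}\et_{0},\dots,\mathbf{H}^{p-1}\et_{0})$, whose column space is $\cS_{\tau}$ by A9. This proves consistency.

Let $\mathbf{P}$ be the orthogonal projection on $\cS(\Gam)^{\perp}$. The centered Gaussian vector $\mathbf{P}\Sig^{-1}\Z$ has covariance $\mathbf{P}\Gam=\mathbf{0}$ with $\V$. Since $Y\indep\Z\,|\,\V$, it is independent of $(Y,\V)$. Hence, given $\{Y_{k},\V_{k}\}_{k=1}^{n}$, the averages
\[
\frac{1}{n}\sum_{i}Q_{i}^{*}\mathbf{P}\Sig^{-1}\Z_{i}\qquad\text{and}\qquad\frac{1}{n}\sum_{i}Q_{i}^{*}\mathbf{P}\Sig^{-1}\Z_{i}\V_{i}^{\top}
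\]
have mean zero and variance $O_{p}(n^{-1})$. It follows that $\mathbf{P}\het_{0}$ and $\mathbf{P}\hH\Gam$ are $O_{p}(n^{-1/2})$. The identity
\[
\mathbf{P}\het_{j}=\mathbf{P}\hH(\mathbf{I}-\mathbf{P})\het_{j-1}+\mathbf{P}\hH\mathbf{P}\het_{j-1}
\]
then gives $\mathbf{P}\hW=O_{p}(n^{-1/2})$ by induction.

For $d_{\tau}>1$, the $d_{\tau}$th singular value of $\hW$ has a positive limit, so each column of $\hT$ equals $\hW\mathbf{c}$ with $\mathbf{c}=O_{p}(1)$. For $d_{\tau}=1$, the same is true of $\het_{0}/|\het_{0}|$. Thus $\cS(\hT)$ has an orthonormal basis within $O_{p}(n^{-1/2})$ of $\cS(\Gam)$. When $\cS_{\tau}=\cS(\Gam)$, this is the stated rate. \hfill$\square$

\end{document}
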